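# Exact Generalization of Minimum-Norm Denoisers via Convex Duality

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-layer ReLU denoisers of unrestricted width that fit their training set with the smallest weight norm. These networks are able to memorize, and it has remained open whether they generalize from random samples in high dimension. We answer this question for data composed of $r$ discrete, possibly dependent attributes along unknown orthogonal directions. We prove that $O(r)$ samples give *exact* generalization: with high probability, the optimal denoiser is unique, has a closed form, and restores every one of the at least $2^r$ attribute combinations. This holds in any ambient dimension and simultaneously at all low noise levels. Fewer than $r$ samples never suffice. The proof constructs a dual variable whose only extreme points are neurons aligned with a single attribute. The same analysis bounds the test error of approximate minimizers and of networks trained with weight decay. As a corollary, independent training sets produce identical denoisers, an effect previously observed in diffusion models.

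## 1 Introduction

Diffusion models generate data by applying a learned denoiser repeatedly. Trained on few samples, they return copies of those samples. With more data they produce new ones, and networks trained on disjoint datasets compute nearly the same function (Kadkhodaie et al., 2024). Explaining this change is a central problem in the theory of generative models (Marion & Wu, 2026). Existing explanations use early stopping or kernel dynamics (Bonnaire et al., 2025; Latourelle-Vigeant et al., 2026), large step sizes (Wu et al., 2025), or an architecture adapted to the data (Wang et al., 2024; Kamb & Ganguli, 2025). Bounds for norm-constrained networks are also available (Cole & Lu, 2024), but they do not identify the learned function.

Zeno et al. (2023) introduced a model that isolates the effect of weight decay. Among all shallow networks that map a noise ball around each training point to that point, it selects one of smallest norm. They solved this problem for collinear data, unions of rays and special simplices, and proved a generalization result in dimension one. Closest to our work, Zeno et al. (2025) considered a training set consisting of one vertex of a box and all its neighbors. They showed that the remaining vertices become stable points, and observed numerically that memorization declines with the sample size. Both papers leave general training sets unresolved. In particular, it was not known whether the minimum-norm denoiser generalizes from an i.i.d. sample in high dimension, or how many samples this takes.

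We resolve both questions for data with discrete attributes, using the method of Ergen & Pilanci (2021). After rescaling the weights, they identify optimal neurons as the extreme points of a dual constraint. This yields closed forms for rank-one and whitened data. Our data have neither property, so the main task is to construct the dual variable. Dual certificates have also been used to recover planted neurons in supervised regression (Wang et al., 2022), and Zhang & Pilanci (2024) derived convex programs for score matching.

### 1.1 Our contributions

- We find the unique minimum-norm denoiser of a random sample of size $n\ge Cr$. It has zero test error, and $C$ does not grow with the ambient dimension or as the noise level tends to zero (Theorem 3.2).
- We show that the order $r$ is necessary (Proposition 3.1). Memorizing networks remain feasible up to exponentially large $n$, so it is the regularizer that causes generalization (Proposition 3.2).
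- We bound the test error of any network by its excess norm and training residual. This extends the result to regularized training (Theorem 3.3 and Corollary 3.1).
- We deduce that independent training sets give the same denoiser, and that every unseen combination of attributes is an attractor (Corollary 4.1).

**Table 1.** Explicit solutions of the minimum-norm denoising problem.

| | Training set | Behavior on unseen data |
|---|---|---|
| Zeno et al. (2023) | collinear, rays, special simplices | risk comparison for $d=1$ |
| Zeno et al. (2025) | a box vertex and its $r$ neighbors | all vertices are stable |
| **Our results** | $Cr$ i.i.d. samples | zero test error |

### 1.2 Overview of our results

**Notation.** Vectors and matrices are bold, $(t)_+=\max\{t,0\}$, and $\mathbf e_j$ is a standard basis vector. We obtain $\mathbf s_{-j}$ from $\mathbf s$ by deleting entry $j$. Sample averages are written $\mathbb E_n$. For a function $g$ of the data, $\|g\|^2=\mathbb E\|g\|_2^2$ and $\|g\|_n^2=\mathbb E_n\|g\|_2^2$. The distance from a vector to the coordinate axes is
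$$\operatorname{off}(\boldsymbol\omega)=\min_j\|\boldsymbol\omega-\omega_j\mathbf e_j\|_2 .$$
Positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on the parameter $K$ below.

Following Zeno et al. (2023), we consider networks of arbitrary width $m$,
$$f_\theta(\mathbf y)=\sum_{k=1}^m\mathbf v_k(\mathbf w_k^T\mathbf y+b_k)_++\mathbf V\mathbf y+\mathbf c,\qquad \mathcal R(\theta)=\frac12\sum_{k=1}^m\left(\|\mathbf v_k\|_2^2+\|\mathbf w_k\|_2^2\right).$$
Given $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$ and a set $\mathcal N$ of noise vectors, the training problem is
$$P^*=\min_{m,\theta}\ \mathcal R(\theta)\quad\text{s.t.}\quad f_\theta(\mathbf x_i+\boldsymbol\zeta)=\mathbf x_i\quad\forall i,\ \forall\boldsymbol\zeta\in\mathcal N.\tag{1}$$

The samples are i.i.d. copies of $\mathbf x=\mathbf U\mathbf s$, where $\mathbf U$ has orthonormal columns $\mathbf u_1,\dots,\mathbf u_r$. Attribute $s_j$ takes values in a finite alphabet $\mathcal A_j\subset\mathbb R$, and we call $\prod_j\mathcal A_j$ the *grid*. Since (1) is translation equivariant, we take $\mathbb E\mathbf s=\mathbf 0$. A *gap* $I=(a,a')$ is a pair of consecutive letters, with length $\ell_I=a'-a$. The gaps of attribute $j$ form the set $\mathcal I_j$, and $\ell_{\min}$ is the smallest gap length.

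**Assumption 1.** For some $K\ge2$, the following hold.

1. $2\le|\mathcal A_j|\le K$ for all $j$, and $2/K\le\ell_I\le K$ for all $I$.
2. Every grid point has positive probability, and $\mathbb P(s_j=a\mid\mathbf s_{-j})\ge1/K$ for all $j$ and $a\in\mathcal A_j$.
3. Let $\chi_{j,a}=\mathbb 1[s_j=a]/\mathbb P(s_j=a\mid\mathbf s_{-j})$. Let $F$ be a linear combination of the variables $\mathbb 1[s_j=a]$, or of the variables $\chi_{j,a}$, with a unit coefficient vector. Then $\mathbb P(|F-\mathbb EF|\ge t)\le2e^{-t^2/K}$ for all $t\ge 0$.

For independent attributes, the third condition follows from the first two after enlarging $K$. The same is true under Dobrushin's weak dependence condition, which covers high-temperature Ising and Potts models (Appendix A.1).

We call $\rho$ *admissible* if $0<2\rho\le\ell_{\min}-1/K$. A *noise set of radius $\rho$* is a compact set $\mathcal N$ that spans $\mathbb R^d$ and satisfies
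$$\{\mathbf 0,\pm\rho\mathbf u_1,\dots,\pm\rho\mathbf u_r\}\subseteq\mathcal N\subseteq\{\boldsymbol\zeta:\|\mathbf U^T\boldsymbol\zeta\|_\infty\le\rho\}.$$
The main example is the Euclidean ball of radius $\rho$. It gives the problem of Zeno et al. (2023) and reveals nothing about $\mathbf U$.

A *dual variable* is a linear functional $\Lambda$ that vanishes on affine maps and depends on $f$ only through finitely many of the values constrained in (1). It therefore takes one common value on all feasible networks. Define $\mathbf q_\Lambda$ by
$$\Lambda\big(\mathbf v(\mathbf w^T\cdot+b)_+\big)=\mathbf v^T\mathbf q_\Lambda(\mathbf w,b).$$
If the dual constraint $\|\mathbf q_\Lambda(\mathbf w,b)\|_2\le\|\mathbf w\|_2$ holds for all $(\mathbf w,b)$, then
$$\mathcal R(\theta)\ge\sum_k\|\mathbf v_k\|_2\|\mathbf w_k\|_2\ge\sum_k\mathbf v_k^T\mathbf q_\Lambda(\mathbf w_k,b_k)=\Lambda(f_\theta).\tag{2}$$
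As in Ergen & Pilanci (2021), we call the neurons that make the dual constraint tight *extreme points*. A network attaining equality in (2) uses no other neurons. We first find a dual variable for the complete grid, and then construct one from a random sample.

## 2 Warmup: Training on the complete grid

### 2.1 One attribute

For a single attribute, the optimal denoiser is (Zeno et al., 2023, Proposition 1)
$$\phi_j(y)=\min\mathcal A_j+\sum_{I=(a,a')\in\mathcal I_j}\frac{\ell_I}{\ell_I-2\rho}\big[(y-a-\rho)_+-(y-a'+\rho)_+\big].$$
It equals $a$ on $[a-\rho,a+\rho]$ and is linear between these intervals. To obtain a dual variable, compare the slope across each gap with the slopes at its two letters:
$$T_j(g)=\sum_{I=(a,a')\in\mathcal I_j}\left[2\,\frac{g(a'-\rho)-g(a+\rho)}{\ell_I-2\rho}-\frac{g(a+\rho)-g(a-\rho)}{2\rho}-\frac{g(a'+\rho)-g(a'-\rho)}{2\rho}\right].$$
This functional vanishes on affine functions. Put $Z_j(p)=T_j((\cdot-p)_+)$. The function $Z_j$ is continuous and piecewise linear, with breakpoints only at the points $a\pm\rho$. Substitution gives, for every gap $(a,a')$,
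$$Z_j(a+\rho)=1,\qquad Z_j(a'-\rho)=-1,\qquad Z_j=0\ \text{ outside }(\min\mathcal A_j-\rho,\ \max\mathcal A_j+\rho).\tag{3}$$
In particular $|Z_j|\le1$. Moreover, $T_j((\omega\cdot+b)_+)=|\omega|Z_j(-b/\omega)$ for $\omega\neq0$. Hence the extreme points are the neurons whose kink is a kink of $\phi_j$.

### 2.2 Several attributes

The candidate solution and the cost of its balanced representation are
$$f^*_\rho(\mathbf y)=\sum_{j=1}^r\mathbf u_j\,\phi_j(\mathbf u_j^T\mathbf y),\qquad R^*_\rho=\sum_{j=1}^r\sum_{I\in\mathcal I_j}\frac{2\ell_I}{\ell_I-2\rho}=\sum_{j=1}^rT_j(\phi_j).\tag{4}$$
For $g:\mathbb R^r\to\mathbb R$, we average $T_j$ over the grid lines in direction $j$:
$$\mathbf Q(g)_j=\mathbb E\,T_j\big(g(\cdot,\mathbf s_{-j})\big).$$

**Proposition 2.1.** *If $\|\boldsymbol\omega\|_2=1$ and $g(\mathbf s)=(\boldsymbol\omega^T\mathbf s+b)_+$, then $\|\mathbf Q(g)\|_2\le1-\operatorname{off}(\boldsymbol\omega)^2/(8K)$.*

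Thus, if the training set is the whole grid, $f\mapsto\sum_j\mathbf Q(\mathbf u_j^Tf(\mathbf U\,\cdot))_j$ is a feasible dual variable with value $R_\rho^*$. By (2), $f_\rho^*$ is optimal.

## 3 Training on random samples

The argument above compares points that differ in a single attribute. A random sample contains such a pair with probability at most $n^2r(1-1/K)^{r-1}$, so we need a different construction.

Let $D_j^\pm g(\mathbf s)=\pm[g(\mathbf s\pm\rho\mathbf e_j)-g(\mathbf s)]/\rho$. Regrouping the terms of $T_j$ gives
$$T_j(g)=\sum_{I=(a,a')\in\mathcal I_j}\frac{2\,(g(a')-g(a))}{\ell_I-2\rho}-\sum_{a\in\mathcal A_j}\sum_\pm\alpha_{j,a}^\pm D_j^\pm g(a).\tag{5}$$
Here $\alpha_{j,a}^\pm$ is half the number of gaps adjacent to $a$, plus $2\rho/(\ell_I-2\rho)$ if there is a gap $I$ on the corresponding side of $a$. All coefficients in (5) are at most $C$, uniformly in $\rho$.

Define
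$$\mu_{j,a}(g)=\mathbb E\,g(a,\mathbf s_{-j})=\mathbb E[\chi_{j,a}g],\qquad\Delta_I=\mu_{j,a'}-\mu_{j,a}.$$
Then
$$\mathbf Q(g)_j=\sum_{I\in\mathcal I_j}\frac{2\,\Delta_I(g)}{\ell_I-2\rho}-\sum_{a\in\mathcal A_j}\sum_\pm\alpha^\pm_{j,a}\,\mu_{j,a}(D_j^\pm g).\tag{6}$$

We define $\hat{\mathbf Q}$ by replacing $\boldsymbol\Delta$ and $\mu_{j,a}$ in (6) with sample estimators $\hat{\boldsymbol\Delta}$ and $\hat\mu_{j,a}$, constructed in Appendix A.3. Both are exact on *additive* functions $\sum_jh_j(s_j)$. Hence neurons aligned with one attribute incur no sampling error. The two estimators serve different purposes. The first has bounded operator norm, which controls all $r$ outputs together. The second has positive weights, which makes the bounds uniform as $\rho\to0$.

**Theorem 3.1.** *Let Assumption 1 hold and let $n\ge Cr$. With probability at least $1-e^{-cn}$, these estimators exist, and for all admissible $\rho$, all $\boldsymbol\omega\in\mathbb R^r$ and all $b\in\mathbb R$,*
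$$\big\|\hat{\mathbf Q}\big((\boldsymbol\omega^T\cdot+b)_+\big)\big\|_2\le\|\boldsymbol\omega\|_2-c\operatorname{off}(\boldsymbol\omega).\tag{7}$$

By (7), every extreme point is aligned with a single attribute. This gives our main result.

**Theorem 3.2.** *On the event of Theorem 3.1, the following holds for every admissible $\rho$ and every noise set of radius $\rho$. The optimal value of (1) is $R^*_\rho$, and every optimal network computes $f^*_\rho$ on all of $\mathbb R^d$. In particular, it maps $\mathbf U\mathbf s+\boldsymbol\zeta$ to $\mathbf U\mathbf s$ for every grid point $\mathbf s$ and every $\boldsymbol\zeta$ with $\|\mathbf U^T\boldsymbol\zeta\|_\infty\le\rho$.*

The next result shows that the sample size has the optimal order.

**Proposition 3.1.** *Let $\mathcal N$ be the ball and let $n<r$. For every training set, every minimizer $f$ of (1), and every $\boldsymbol\zeta$, a fresh sample $\mathbf x$ satisfies*
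$$\mathbb E\|f(\mathbf x+\boldsymbol\zeta)-\mathbf x\|_2^2\ge c(r-n),\qquad\mathbb P\big(f(\mathbf x+\boldsymbol\zeta)=\mathbf x\big)\le(1-1/K)^{r-n}.$$

The constraints of (1) alone do not force generalization, even for much larger $n$.

**Proposition 3.2.** *Let $\mathcal N$ be the ball and let $r\ge C$. With probability at least $1-Cn^2e^{-cr}$, there is a feasible network of cost $8n$ with the following property. With probability at least $1-2ne^{-cr}$, it outputs $\mathbf 0$ on the entire noise ball of a fresh sample.*

**Remark 3.1.** Theorem 3.2 remains true if arbitrary further grid points are added to the training set. Doing so shrinks the feasible set and keeps $f_\rho^*$ feasible.

**Remark 3.2.** Orthogonality cannot simply be dropped. Take the parallelogram $(0,0),(1,0),(2,1),(3,1)$ with balls of radius $\rho\le1/10$. Denoising its two attributes separately costs at least $4\sqrt5$. Three ramps in the first coordinate cost $2(2+\sqrt2)/(1-2\rho)$, which is smaller.

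### 3.1 Regularized training problem

The slack in (7) also controls networks that are neither optimal nor feasible. Let
$$\operatorname{res}(\theta)=\max_{i,\ \boldsymbol\zeta\in\mathcal N}\|f_\theta(\mathbf x_i+\boldsymbol\zeta)-\mathbf x_i\|_2 .$$

**Theorem 3.3.** *In the setting of Theorem 3.2, every network satisfies*
$$\max_{\boldsymbol\zeta\in\mathcal N}\Big(\mathbb E\|f_\theta(\mathbf x+\boldsymbol\zeta)-\mathbf x\|_2^2\Big)^{1/2}\le C\Big(\mathcal R(\theta)-R_\rho^*+\frac{Cr}{\rho}\operatorname{res}(\theta)\Big).$$

Now let $\boldsymbol\zeta$ be independent noise whose law has support $\mathcal N$, and consider
$$\inf_{m,\theta}\ \frac1n\sum_{i=1}^n\mathbb E_{\boldsymbol\zeta}\|f_\theta(\mathbf x_i+\boldsymbol\zeta)-\mathbf x_i\|_2^2+\beta\,\mathcal R(\theta).\tag{8}$$

**Corollary 3.1.** *Fix a sample in the event of Theorem 3.1, and let $\theta_\beta$ attain (8) to within $\beta^2$. Then $\mathbb E\|f_{\theta_\beta}(\mathbf x+\boldsymbol\zeta)-\mathbf x\|_2^2\to0$ as $\beta\to0$.*

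## 4 Generating unseen data

In the low-noise model of Zeno et al. (2025), the probability flow of a diffusion model is
$$\dot{\mathbf y}=f_{\rho(t)}(\mathbf y)-\mathbf y,\qquad\rho(t)=\rho_0e^{-t},$$
where $f_\rho$ solves (1) for the ball of radius $\rho$. Theorem 3.2 determines the whole flow, because it holds for all admissible radii on a single event.

**Corollary 4.1.** *Draw two independent training sets of size $n\ge Cr$. With probability at least $1-2e^{-cn}$, they give the same denoiser at every admissible radius, and the following hold.*

1. *Let $\rho_0$ be admissible, $\mathbf s$ any grid point, and $\|\mathbf U^T\boldsymbol\zeta\|_\infty\le\rho_0$. The flow started at $\mathbf U\mathbf s+\boldsymbol\zeta$ converges to $\mathbf U\mathbf s$.*
2. *From almost every starting point, iterating $f_\rho$ reaches the nearest point $\mathbf U\mathbf s$ of the grid in finitely many steps.*
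3. *If $\mathbf s$ is uniform on $\{\pm1\}^r$, this iteration started from a standard Gaussian has exactly the data distribution as its output law. It returns a point of a given training set with probability at most $n2^{-r}$.*

## 5 Concluding remarks

We showed that minimum-norm shallow denoisers learn data with $r$ discrete attributes from $\Theta(r)$ random samples. The architecture is given neither the directions of the attributes nor their alphabets. Both are determined by the extreme points of the dual problem.

The analysis has several limitations. It concerns global and approximate minimizers, not the path of gradient descent. It requires orthogonal attributes and bounded noise with disjoint noise regions, so training with Gaussian noise is not covered. In this regime the ideal denoiser depends only on the support of the data, and the probabilities of different combinations must be learned at higher noise levels. Finally, we determine the order of the required sample size but not its sharp constant.

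## A Appendix

### A.1 Distributions satisfying Assumption 1

Suppose the first two conditions hold. For $k\ne j$, let $\Gamma_{jk}$ be the largest total variation distance between the conditional laws of $s_j$ given two configurations that differ only at $k$. Set $\Gamma_{jj}=0$. Assume that all row and column sums of $\boldsymbol\Gamma$ are at most $1-1/K$. Independent attributes have $\boldsymbol\Gamma=\mathbf 0$.

Under this condition, Külske (2003, Theorem 1) gives
$$\mathbb P(|F-\mathbb EF|\ge t)\le2\exp\Big(-\frac{t^2}{2K^2\sum_k\delta_k(F)^2}\Big),$$
where $\delta_k(F)$ is the largest change in $F$ caused by changing $s_k$.

Let $F=\sum z_{j,a}\chi_{j,a}$ with $\|\mathbf z\|_2=1$, and put $\bar z_j=\max_a|z_{j,a}|$. Since $p\mapsto1/p$ is $K^2$-Lipschitz on $[1/K,1]$,
$$\delta_k(F)\le2K\bar z_k+K^2\sum_j\Gamma_{jk}\bar z_j .$$
The same bound holds for combinations of the indicators. Schur's test gives $\|\boldsymbol\Gamma\|_2\le1$, so $\sum_k\delta_k(F)^2\le4K^4$. Hence Assumption 1 holds with $8K^6$ in place of $K$.

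### A.2 Proof for the complete grid

**Proof of Proposition 2.1.** Write $t=\boldsymbol\omega^T\mathbf s+b$. If $\omega_j=0$, then $\mathbf Q(g)_j=0$. Otherwise $\mathbf Q(g)_j=|\omega_j|\,\mathbb EZ_j(p_j)$, where $p_j$ is the zero of $t$ on the line through $\mathbf s$ in direction $j$. Let $E_j$ be the event $p_j\notin(\min\mathcal A_j,\max\mathcal A_j)$. By (3), $|Z_j(p_j)|\le1/2$ on $E_j$.

Take $j\ne k$ with $\omega_j\omega_k\ne0$, and condition on all other attributes. Consider the corner of $\mathcal A_j\times\mathcal A_k$ that maximizes $\omega_js_j$ and minimizes $\omega_ks_k$. If $t\ge0$ there, then $E_k$ occurs whenever $s_j$ takes its corner value. If $t<0$ there, then $E_j$ occurs whenever $s_k$ takes its corner value. Therefore $\mathbb P(E_j)+\mathbb P(E_k)\ge1/K$.

It follows that $|\mathbf Q(g)_j|\le(1-\frac1{4K})|\omega_j|$ for all but at most one index, and $|\mathbf Q(g)_j|\le|\omega_j|$ for that index. Hence $\|\mathbf Q(g)\|_2^2\le1-\operatorname{off}(\boldsymbol\omega)^2/(4K)$, which implies the claim. ∎

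### A.3 Construction of the dual variable

Let $\boldsymbol\psi(\mathbf s)$ list the constant $1$ and the centered versions of all $\mathbb 1[s_j=a]$ and $\chi_{j,a}$. It has at most $3Kr$ entries, and $\|\boldsymbol\psi\|_2\le C\sqrt r$. By Assumption 1, $\mathbf z^T\boldsymbol\psi$ has sub-Gaussian norm at most $C\|\mathbf z\|_2$.

For $I=(a,a')\in\mathcal I_j$, put
$$\xi_I=\chi_{j,a'}-\chi_{j,a},\qquad\eta_I=\mathbb 1[s_j\ge a']-\mathbb P(s_j\ge a').$$
Both $\boldsymbol\xi$ and $\boldsymbol\eta$ are images of $\boldsymbol\psi$ under matrices of norm at most $C$. We have $\boldsymbol\Delta(g)=\mathbb E[\boldsymbol\xi g]$. Hence $\|\boldsymbol\Delta(g)\|_2\le C\|g\|$, $\mathbb E\boldsymbol\xi=\mathbf 0$ and $\mathbb E[\boldsymbol\xi\boldsymbol\eta^T]=\mathbf I$.

On the grid, an additive $h$ equals $\mathbb Eh+\boldsymbol\Delta(h)^T\boldsymbol\eta$. Thus $h=\mathbf z^T\boldsymbol\psi$ with $\|\mathbf z\|_2\le C\|h\|$, which gives $\mathbb Eh^4\le C\|h\|^4$. Hölder's inequality then gives
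$$\mathbb E|h|\ge c\|h\|.\tag{9}$$
For $h=\mathbf z^T\mathbf s$ we have $\Delta_I(h)=z_j\ell_I$ and $\mathbb Eh_+=\mathbb E|h|/2$. Combining these facts with the Paley–Zygmund inequality, we obtain $c_0\in(0,1)$, depending only on $K$, such that
$$c\|\mathbf z\|_2\le\|\mathbf z^T\mathbf s\|\le C\|\mathbf z\|_2,\qquad\mathbb P(\mathbf z^T\mathbf s\ge c_0\|\mathbf z\|_2)\ge c_0.\tag{10}$$

The next lemma constructs the estimators. The first uses a least-squares type correction, as in certificates for sparse recovery (Fuchs, 2004). The second uses calibration weights (Deville & Särndal, 1992). We write $\mu(H)$ for $\mu(\mathbb 1_H)$.

**Lemma A.1.** *For each $\varepsilon\in(0,1)$ there are $c_\varepsilon,C_\varepsilon>0$, depending on $K$ and $\varepsilon$, such that for $n\ge C_\varepsilon r$ the following hold with probability at least $1-e^{-c_\varepsilon n}$. The constants $C$ below do not depend on $\varepsilon$.*

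- **(E1)** *Every additive $h$ satisfies $\frac12\|h\|\le\|h\|_n\le2\|h\|$.*
- **(E2)** *There is a linear map $\hat{\boldsymbol\Delta}$ of the sample values that equals $\boldsymbol\Delta$ on additive functions and satisfies $\|\hat{\boldsymbol\Delta}(g)\|_2\le C\|g\|_n$. Moreover, $\|\hat{\boldsymbol\Delta}(g)-\boldsymbol\Delta(g)\|_2\le\varepsilon\|\mathbf z\|_2$ for all $g=(\mathbf z^T\mathbf s+b)_+$ and all $g=\mathbb 1[s_j=a]\,\mathbf z^T\mathbf s$.*
- **(E3)** *For each $(j,a)$ there is a probability measure $\hat\mu_{j,a}$ on the samples with $s_j=a$, with all weights in $[\frac1{2n},\frac{2K}n]$. It equals $\mu_{j,a}$ on additive functions, and $|\hat\mu_{j,a}(H)-\mu_{j,a}(H)|\le\varepsilon$ for every half-space $H$.*
- **(E4)** *For all unit vectors $\mathbf z$ and all $M\ge1$, $\big\|\mathbf z^T\mathbf s\,\mathbb 1[|\mathbf z^T\mathbf s|\ge M]\big\|_n\le C/M+\varepsilon$.*

**Proof.** Let $\mathcal G=\{(\mathbf z^T\boldsymbol\psi+b)_+-(b)_+:\|\mathbf z\|_2\le1,\ b\in\mathbb R\}$. Since $\boldsymbol\psi$ is bounded, we may restrict to $|b|\le C\sqrt r$, and $\mathcal G$ contains the functions $\mathbf z^T\boldsymbol\psi$. For a small $\varepsilon'$, chosen at the end, we claim that
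$$|(\mathbb E_n-\mathbb E)[\kappa gg']|\le\varepsilon',\qquad|(\mathbb E_n-\mathbb E)[\chi_{j,a}\mathbb 1_H]|\le\varepsilon'\tag{11}$$
for all $g,g'\in\mathcal G$, all $(j,a)$, all $\kappa\in\{1,\mathbb 1[s_j=a],\chi_{j,a}\}$ and all half-spaces $H$. The standard tools used here are in Vershynin (2018).

Since $|g|\le|\mathbf z^T\boldsymbol\psi|$, each product $\kappa gg'$ has sub-exponential norm at most $C$. By Bernstein's inequality, its average deviates by more than $\varepsilon'/2$ with probability at most $2e^{-c\varepsilon'^2n}$. Take a $c\varepsilon'$-net of the parameters $(\mathbf z,b)$. It gives at most $(C/\varepsilon')^{Cr}$ triples $(\kappa,g,g')$, to which we apply a union bound.

Bernstein's inequality on a $1/4$-net of the sphere also gives $\|\mathbb E_n\boldsymbol\psi\boldsymbol\psi^T\|_2\le C$. Moving $(\mathbf z,b)$ to a net point $(\mathbf z',b')$ changes $g$ by at most $|(\mathbf z-\mathbf z')^T\boldsymbol\psi|+2|b-b'|$. For a fine enough net, Cauchy–Schwarz therefore extends the first bound in (11) to all of $\mathcal G$.

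Half-spaces have VC dimension $r+1$, and $0\le\chi_{j,a}\le K$. By symmetrization and Sauer's lemma, the expected supremum over $H$ in (11) is at most $C\sqrt{r\log(en/r)/n}$. The bounded differences inequality and a union bound over $(j,a)$ complete the proof of (11), with the stated probability.

*(E1).* Apply (11) to $h^2$, using $h=\mathbf z^T\boldsymbol\psi$ with $\|\mathbf z\|_2\le C\|h\|$.

*(E2).* Let $\tilde{\boldsymbol\xi}=\boldsymbol\xi-\mathbb E_n\boldsymbol\xi$ and $\mathbf S=\mathbb E_n[\tilde{\boldsymbol\xi}\boldsymbol\eta^T]$. By (11), both $\|\mathbb E_n\boldsymbol\xi\|_2$ and $\|\mathbf S-\mathbf I\|_2$ are $O(\varepsilon')$. Define
$$\hat{\boldsymbol\Delta}(g)=\mathbf S^{-1}\mathbb E_n[\tilde{\boldsymbol\xi}g].$$
This map is exact on constants and on each $\eta_I$, hence on additive functions. Its norm bound follows from Cauchy–Schwarz. Up to an additive constant, each listed $g$ has the form $C\|\mathbf z\|_2\,\kappa g'$ with $g'\in\mathcal G$. So (11) bounds the error by $C\varepsilon'\|\mathbf z\|_2$.

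*(E3).* Write $\chi=\chi_{j,a}$. We seek $\hat\mu_{j,a}(g)=\mathbb E_n[\chi(1+u)g]$, where $u$ assigns to each sample a number in $[-\frac\varepsilon{2K},\frac\varepsilon{2K}]$. On the space of additive functions, the functionals $h\mapsto\mathbb E_n[\chi uh]$ form a compact convex set with support function $\frac\varepsilon{2K}\mathbb E_n[\chi|h|]$. By separation, an exact choice of $u$ exists provided that
$$|(\mathbb E-\mathbb E_n)[\chi h]|\le\frac{\varepsilon}{2K}\,\mathbb E_n[\chi|h|]\quad\text{for all additive }h.$$
Replacing $h$ by $h(a,\mathbf s_{-j})$ changes neither side, so assume that $h$ does not depend on $s_j$. By (11), the left side is at most $C\varepsilon'\|h\|$. By (9) and (11), applied to $|h|=h_++(-h)_+$,
$$\mathbb E_n[\chi|h|]\ge\mathbb E|h|-C\varepsilon'\|h\|\ge c\|h\|.$$
So the condition holds for small $\varepsilon'$. Exactness on constants gives total mass one. The bounds on the weights follow from $1\le\chi\le K$ on $\{s_j=a\}$. The error on half-spaces is at most $\varepsilon'+\varepsilon/2$.

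*(E4).* Use $|x|\mathbb 1[|x|\ge M]\le2(|x|-M/2)_+\le x^2/M$, and apply (11) to the squares of $(\pm\mathbf z^T\mathbf s-M/2)_+$. This gives the bound $C/M+C\sqrt{\varepsilon'}$.

Taking $\varepsilon'=c\varepsilon^2$ proves the lemma. ∎

Neither this event nor the estimators depend on $\rho$. If $g$ is additive on $\mathbb R^r$, then so is each $D_j^\pm g$. Therefore
$$\hat{\mathbf Q}(g)=\mathbf Q(g)\quad\text{for additive }g.\tag{12}$$
In particular, $\hat{\mathbf Q}$ vanishes on affine functions.

### A.4 Proof of dual feasibility

**Proof of Theorem 3.1.** We work on the event of Lemma A.1. Write $t=\boldsymbol\omega^T\mathbf s+b$, $g=t_+$ and $\mathbf q=\hat{\mathbf Q}(g)$. If $\operatorname{off}(\boldsymbol\omega)=0$, then (7) follows from (3) and (12). Otherwise, by homogeneity, assume $\|\boldsymbol\omega\|_2=1$. We split into two cases at a threshold $\delta\le1/4$. Both $\delta$ and $\varepsilon$ will depend only on $K$.

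**Case 1: $\operatorname{off}(\boldsymbol\omega)\ge\delta$.** We have
$$D_j^\pm g=\omega_j\int_0^1\mathbb 1[t\pm\rho\omega_ju>0]\,du .$$
By (E3), $|(\hat\mu_{j,a}-\mu_{j,a})(D_j^\pm g)|\le\varepsilon|\omega_j|$. Together with (E2) and (6), this gives $\|\mathbf q-\mathbf Q(g)\|_2\le C\varepsilon$. If $C\varepsilon\le\delta^2/(16K)$, Proposition 2.1 yields
$$\|\mathbf q\|_2\le1-\frac{\delta}{16K}\operatorname{off}(\boldsymbol\omega).$$

**Case 2: $0<\operatorname{off}(\boldsymbol\omega)<\delta$.** Relabel the attributes so that the nearest axis is the first. Replacing $t$ by $-t$ leaves $\mathbf q$ unchanged, since $t_+-(-t)_+$ is affine. After rescaling, we may therefore write
$$t=s_1-p+X,\qquad X=\mathbf z^T\mathbf s,\qquad z_1=0,\qquad\nu:=\|\mathbf z\|_2\le2\delta.$$
It suffices to prove $\|\mathbf q\|_2\le1-c\nu$.

Let $a$ be a letter of $\mathcal A_1$ nearest to $p$. We may assume $p\ge a$. Otherwise, reflect the first attribute and negate $t$. This preserves (E1)–(E4) and changes only the sign of $q_1$.

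Write $\hat\mu=\hat\mu_{1,a}$ and $Z=Z_1$. Let $P=p-X$, which is the position of the kink on the line through $\mathbf s$ in direction $1$. Define
$$B=\Big\{|X|\ge\frac1{4K}\Big\},\qquad G=\{s_1=a,\ P\le a+\rho/2\},\qquad\tau=\hat\mu(G).$$
By (10), (E1) and (E3), we have $\mathbb E_n\mathbb 1_B\le C\nu^2$ and $\mathbb E_n\mathbb 1_G\le2\tau$. We will also use that every $\hat\mu_{j,a'}$ is at most $2K\,\mathbb E_n$ on nonnegative functions.

*Step 1: reduction to one dimension.* We show that
$$\|\mathbf q-\hat\mu(Z(P))\,\mathbf e_1\|_2\le C\mathcal E,\qquad\mathcal E:=\nu(\varepsilon+\nu+\tau^{1/4}).\tag{13}$$
Let $\gamma(s_1)=\mathbb 1[s_1>a+\ell_{\min}/2]$. This function is constant within distance $\rho$ of each letter. Decompose $g=\gamma t+h$.

Consider first $\gamma t=\gamma\,(s_1-p)+\gamma X$. The first summand is additive, so (12) applies to it. For the second, $\mathbf Q(\gamma X)=\mathbf 0$, because $\gamma X$ is affine in every direction $k\neq1$ and $\mathbb EX=0$. Its differences $D_1^\pm(\gamma X)=0$ and $D_k^\pm(\gamma X)=z_k\gamma$ are additive on the grid, so only $\hat{\boldsymbol\Delta}$ introduces an error. By (E2),
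$$\hat{\mathbf Q}(\gamma t)=T_1\big(\gamma(\cdot)(\cdot-p)\big)\mathbf e_1+O(\varepsilon\nu).\tag{14}$$

The remainder $h$ equals $t_+$ where $\gamma=0$ and $(-t)_+$ where $\gamma=1$. At a grid point $\mathbf s$ it has three properties.

- **(i)** $|h|\le|X|$, $|D_1^\pm h|\le1$, and $|D_k^\pm h|\le|z_k|$ for $k\ne1$.
- **(ii)** If $s_1\ne a$ and $\mathbf s\notin B$, then $h$ vanishes at $\mathbf s$ and at every $\mathbf s\pm\rho\mathbf e_k$. Indeed, $|s_1-p|\ge\ell_{\min}/2\ge\rho+\frac1{2K}$, so $t$ has the sign of $s_1-p$ at these points.
- **(iii)** If $s_1=a$ and $\mathbf s\notin G$, then $h$ vanishes at $\mathbf s$ and at $\mathbf s\pm\rho\mathbf e_k$ for $k\ne1$. Indeed, $t(\mathbf s)<-\rho/2$ and $|z_k|\le1/2$.

Thus $\|h\|_n\le\|X\mathbb 1_B\|_n+\|X\mathbb 1_G\|_n$. By (E4) with $M=1/(4K\nu)$, the first term is at most $\nu(C\nu+\varepsilon)$. The second is at most $\nu(M\sqrt{2\tau}+C/M+\varepsilon)$ for every $M\ge1$. It vanishes if $\tau=0$, and otherwise we take $M=\tau^{-1/4}$. Hence $\|h\|_n\le C\mathcal E$.

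We now evaluate $\hat{\mathbf Q}(h)$ term by term. The $\hat{\boldsymbol\Delta}$ terms have norm $O(\|h\|_n)$. For $k\ne1$, the difference terms in coordinate $k$ are $O(|z_k|(\tau+\nu^2))$. In coordinate $1$, the difference terms at letters other than $a$ are $O(\nu^2)$. Therefore
$$\hat{\mathbf Q}(h)=-\sum_\pm\alpha_{1,a}^\pm\,\hat\mu(D_1^\pm h)\,\mathbf e_1+O(\mathcal E).\tag{15}$$

On the other hand, take a sample $\mathbf s$ with $s_1=a$, and apply $T_1$ to $g=\gamma t+h$ along its line. By (5), (i) and (ii),
$$Z(P)=T_1\big(\gamma(\cdot)(\cdot-p)\big)+X\,T_1(\gamma)-\sum_\pm\alpha^\pm_{1,a}D_1^\pm h(\mathbf s)+O\big(|h(\mathbf s)|+(1+|X|)\mathbb 1_B\big).$$
Average this identity under $\hat\mu$. We have $\hat\mu(X)=\mathbb EX=0$ by (E3), and $(1+|X|)\mathbb 1_B\le CX^2$. So the averaged error is $O(\|h\|_n+\nu^2)$. Comparison with (14) and (15) proves (13).

*Step 2: slack in one dimension.* We show that
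$$|\hat\mu(Z(P))|\le1-c(\nu+\tau).\tag{16}$$
For small $\delta$ and $\varepsilon$, (10) and (E3) imply that each of the sets
$$H_\pm=\{\pm X\ge c_0\nu\}\setminus B$$
has $\hat\mu$-measure at least $c_0/4$.

Take $\mathbf s\notin B$, so that $|P-p|<\frac1{4K}$. If $Z(P)>0$, then by (3), $P$ lies on a linear piece of $Z$ with an endpoint $a''+\rho$ at which $Z=1$. This piece has length at most $K$, and $Z\le0$ at its other endpoint. Hence
$$1-Z(P)\ge|P-a''-\rho|/K.$$
If $a''<a$, then $a''+\rho\le p-1/K$. If $a''>a$, then $a''+\rho\ge p+1/K$. In both cases $1-Z(P)\ge c$. If $a''=a$ and $\mathbf s\in G$, the piece is $[a-\rho,a+\rho]$, so $Z(P)\le3/4$. Including the trivial case $Z(P)\le0$, we obtain
$$1-Z(P)\ge c\min\{1,|P-a-\rho|\}\ \text{ outside }B,\qquad1-Z(P)\ge c\ \text{ on }G\setminus B.$$
On one of the sets $H_\pm$ we have $|P-a-\rho|\ge c_0\nu$. Since $Z\le1$ everywhere, $1-\hat\mu(Z(P))$ is at least $c\nu$, and also at least $c(\tau-C\nu^2)$. For small $\delta$ it is therefore at least $c(\nu+\tau)$.

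For the other side, note that $a\le P\le p+\frac1{4K}$ on $H_-$. We claim that $Z\ge-1/2$ on this interval. If $a$ is the largest letter, this follows directly from (3). Otherwise $p$ is at most the midpoint of the gap to the right of $a$. The function $Z$ is nonnegative from $a$ to that midpoint, and its slope over the next $\frac1{4K}$ is at least $-2K$. This proves the claim. Hence $\hat\mu(Z(P))\ge-1+c_0/8$, and (16) follows because $\nu+\tau\le2$.

*Step 3: conclusion.* By (13) and (16),
$$\|\mathbf q\|_2\le1-c(\nu+\tau)+C\nu(\varepsilon+\nu+\tau^{1/4}).$$
Young's inequality gives $C\nu\tau^{1/4}\le c\tau+C'\nu^{4/3}$, where $C'$ depends only on $K$. Thus $\|\mathbf q\|_2\le1-c\nu/2$ once $\delta$ and $\varepsilon$ are small in terms of $K$. Fix such a $\delta$, and then decrease $\varepsilon$ as required in Case 1. No choice depends on $\rho$. ∎

### A.5 Proofs for the training problems

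Define
$$\Lambda(f)=\sum_{j=1}^r\hat{\mathbf Q}\big(\mathbf u_j^Tf(\mathbf U\,\cdot)\big)_j .$$
This functional depends only on the values $f(\mathbf x_i)$ and $f(\mathbf x_i\pm\rho\mathbf u_j)$. By (12), it vanishes on affine maps and satisfies $\Lambda(f_\rho^*)=R_\rho^*$. Its dual constraint vector is $\mathbf q_\Lambda(\mathbf w,b)=\mathbf U\hat{\mathbf Q}((\mathbf w^T\mathbf U\cdot+b)_+)$. Put
$$\boldsymbol\omega_k=\mathbf U^T\mathbf w_k,\qquad W(\theta)=\sum_k\|\mathbf v_k\|_2\operatorname{off}(\boldsymbol\omega_k).$$
Theorem 3.1 sharpens (2): every network satisfies
$$\Lambda(f_\theta)+cW(\theta)\le\sum_k\|\mathbf v_k\|_2\|\boldsymbol\omega_k\|_2\le\mathcal R(\theta).\tag{17}$$

**Proof of Theorem 3.2.** The function $f_\rho^*$ is feasible and has a representation of cost $R_\rho^*$. Every feasible network has $\Lambda(f_\theta)=R_\rho^*$, so (17) gives $P^*=R_\rho^*$.

Let $\theta$ be optimal. Equality in (17) forces each neuron with $\mathbf v_k\ne\mathbf 0$ to have $\mathbf w_k$ equal to a nonzero multiple of some $\mathbf u_j$. Equality in (2), together with (12), forces $|Z_j|=1$ at its kink. Hence
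$$f_\theta(\mathbf y)-f_\rho^*(\mathbf y)=\sum_jF_j(\mathbf u_j^T\mathbf y)+\mathbf V(\mathbf I-\mathbf U\mathbf U^T)\mathbf y,$$
where each $F_j:\mathbb R\to\mathbb R^d$ is continuous and piecewise linear, with kinks only at those of $\phi_j$.

The additive function $\sum_jF_j(s_j)$ vanishes on the sample. By (E1) it vanishes on the grid. So each $F_j$ is constant on $\mathcal A_j$, and these constants sum to zero.

By (E3), every letter occurs in the sample. The constraints with $\boldsymbol\zeta=\pm\rho\mathbf u_j$ then give $F_j(a\pm\rho)=F_j(a)$. Each closed linear piece of $\phi_j$, including the two unbounded ones, contains two of the points $a\pm\rho$. Therefore $F_j$ is constant on $\mathbb R$.

Finally, $\mathbf V(\mathbf I-\mathbf U\mathbf U^T)$ vanishes on $\mathcal N$, which spans $\mathbb R^d$. Thus $f_\theta=f_\rho^*$. ∎

**Proof of Proposition 3.1.** Zeno et al. (2023, Theorem 2) prove the following for balls. If the samples lie in a subspace with orthogonal projector $\mathbf P$, then every minimizer satisfies $f(\mathbf y)=\mathbf Pf(\mathbf P\mathbf y)$. Hence $f$ takes values in a subspace of dimension at most $n$. By (10), the covariance of $\mathbf x$ has $r$ eigenvalues of size at least $c$, which gives the first bound.

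For the second bound we use the argument of Odlyzko (1988). Within the span of the sample, some $n$ attributes determine the other $r-n$. Reveal the latter one at a time. Each takes its required value with conditional probability at most $1-1/K$. ∎

**Proof of Proposition 3.2.** Let $\sigma(t)=4[(t-\frac12)_+-(t-\frac34)_+]$ and
$$f(\mathbf y)=\sum_i\mathbf x_i\,\sigma\big(\mathbf x_i^T\mathbf y/\|\mathbf x_i\|_2^2\big).$$
After balancing, each of the $2n$ neurons costs $4$.

The variable $\|\mathbf x\|_2^2=\sum_{j,a}a^2\mathbb 1[s_j=a]$ has mean at least $cr$, and its coefficient vector has norm at most $C\sqrt r$. By Assumption 1, it exceeds half its mean except with probability $2e^{-cr}$. Given such an $\mathbf x_i$, an independent $\mathbf x$ satisfies $\mathbf x_i^T\mathbf x\le\|\mathbf x_i\|_2^2/4$ except with probability $2e^{-cr}$. For $r\ge C$ we also have $\rho\le\|\mathbf x_i\|_2/4$. The $i$-th ramp then equals $1$ on the ball around $\mathbf x_i$ and $0$ on the ball around $\mathbf x$. Union bounds give both claims. ∎

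**Proof of Theorem 3.3.** By (6), (E2) and (E3), each of the $r$ summands of $\Lambda(f_\theta-f_\rho^*)$ is $O(\operatorname{res}(\theta)/\rho)$. So (17) gives
$$cW(\theta)\le\mathcal R(\theta)-R_\rho^*+\frac{Cr}\rho\operatorname{res}(\theta).\tag{18}$$
Fix $\boldsymbol\zeta\in\mathcal N$ and let $F(\mathbf s)=f_\theta(\mathbf U\mathbf s+\boldsymbol\zeta)-\mathbf U\mathbf s$. In each neuron, replace $\boldsymbol\omega_k$ by its projection onto the nearest axis, and keep the offset $\mathbf w_k^T\boldsymbol\zeta+b_k$. This turns $F$ into an additive vector-valued function $F_0$.

The ReLU is $1$-Lipschitz, so (10), (E1) and the triangle inequality bound both $\|F-F_0\|$ and $\|F-F_0\|_n$ by $CW(\theta)$. Applying (E1) to each coordinate of $F_0$, we obtain
$$\|F\|\le CW(\theta)+2\|F_0\|_n\le CW(\theta)+2\operatorname{res}(\theta).$$
The claim follows from (18), since $\rho\le K$. ∎

**Proof of Corollary 3.1.** Let $\beta\le1$. Comparison with $f_\rho^*$ shows that $\mathcal R(\theta_\beta)\le R_\rho^*+\beta$ and that the training loss is at most $\beta R^*_\rho+\beta^2$.

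For each $i$, the map $\boldsymbol\zeta\mapsto f_{\theta_\beta}(\mathbf x_i+\boldsymbol\zeta)-\mathbf x_i$ is the sum of an affine map and an $(R_\rho^*+1)$-Lipschitz map that vanishes at $\mathbf 0$. Its $L^2$ norm under the noise law is bounded, and $\mathcal N$ is compact and affinely spans $\mathbb R^d$. Hence the affine parts are bounded, and these maps are Lipschitz uniformly in $\beta$.

The maps tend to zero in $L^2$, so they tend to zero uniformly on the compact support $\mathcal N$. Thus $\operatorname{res}(\theta_\beta)\to0$, and Theorem 3.3 gives the claim. ∎

**Proof of Corollary 4.1.** By Theorem 3.2 and a union bound, both training sets give $f_\rho^*$ for all admissible $\rho$.

For the first claim, $\mathbf y(t)=\mathbf U\mathbf s+e^{-t}\boldsymbol\zeta$ solves the flow equation. The solution is unique because the maps $f_\rho^*$ are uniformly Lipschitz.

For the second claim, the iteration acts on each attribute separately through $\phi_j$. Within a gap, $\phi_j$ multiplies the signed distance from the midpoint by $\ell_I/(\ell_I-2\rho)>1$ until a flat piece is reached. Every point other than a midpoint therefore reaches its nearest letter in finitely many steps.

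For the third claim, the output is $\mathbf U\operatorname{sign}(\mathbf U^T\mathbf y)$. For a standard Gaussian $\mathbf y$, this sign vector is uniform on $\{\pm1\}^r$. ∎
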